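# A stationary-weight proof of the message bound for Gossip K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fellus, Picard and Gosselin bounded the number of messages after which an iteration of Gossip K-means agrees with a centralized one. We give a short proof in their model: independent, uniformly drawn sender-receiver pairs, data in the unit ball, and no globally empty cluster. The proof uses the fact that a random message preserves the uniform law on the simplex, and it needs no lower bound on the weights of the algorithm. We obtain their error bound with its exact constants, and a closed-form threshold with logarithmically many messages per node at fixed accuracy and confidence. Their passage from small error to identical partitions is false as printed. In the absence of ties, we prove it with the margin $\epsilon_{zmc}$ replaced by $(\epsilon_{zmc}/8)^2$, and show that the exponent 2 cannot be lowered.

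## I. INTRODUCTION

K-means summarizes a dataset $X\subset\mathbb R^D$ by a codebook of $K$ vectors. It alternately assigns each sample to its nearest codeword and moves each codeword to the barycenter of its cluster. When $X$ is split among $N$ nodes, only the barycenters require communication. The algorithm of [1] estimates them by Sum-Weight gossip. The main result of that paper [1, Theorems IV.5 and IV.6] gives a number of messages after which, with probability at least $\delta$, the estimates induce the same partition as the exact barycenters.

Each estimate is a quotient whose denominator is a random weight. The difficult part of existing proofs is to show that this weight is not too small. We avoid that part by sending one fictitious weight vector along with the real ones. It starts uniformly distributed on the simplex and keeps exactly this law at all times. All estimation errors can be measured against it.

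Section II reviews earlier proofs and Section III fixes the model. Section IV states the results, whose proofs are given in the appendices and use no outside theorem. Section V shows why the margin in [1] must be corrected, and Section VI concludes.

## II. RELATED WORK

### A. Convergence of Sum-Weight protocols

Kempe, Dobra and Gehrke [2] introduced these protocols and proved a logarithmic bound for the synchronous version. Their proof has two parts. A quadratic potential contracts in expectation, and a rumor-spreading argument bounds the weights from below. Bénézit et al. [3] proved convergence for more general protocols by showing that the rows of the product of diffusion matrices approach one another. Iutzeler, Ciblat and Hachem [4] extended the two-part scheme to general graphs.

The proof in [1] follows [4] and bounds the weights through a pure-birth process, whose quantiles are tabulated. Picard, Fellus and Garnier [5] later studied that process with generating functions. Gerencsér [6] simplified and extended [4]. His result is an asymptotic rate, and it imports its estimate on the weights from [7].

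We keep the quadratic potential of [2], with the contraction factor computed in [1], and the convexity argument of [4, Lemma 6]. We dispense with the analysis of how the weights spread.

### B. Random exchange models

The weights evolve as in the multiplicative exchange model of Ispolatov, Krapivsky and Redner [8], whose mean-field steady state is exponential when the exchanged fraction is one half. Dirichlet stationary laws for random stochastic matrices were studied by Chamayou and Letac [9] and characterized by McKinlay [10]. Lemma IV.1(ii) is an elementary instance, and we claim no novelty for it. Our contribution is its use in a finite-time error bound for gossip, which we have not seen elsewhere.

## III. RANDOMIZED GOSSIP CLUSTERING MODEL

We consider one iteration, with $N\ge2$ and $K\ge 2$. As in the analysis of [1], all samples lie in the closed unit ball. Vectors indexed by nodes are row vectors, and $\mathbf e_1,\dots,\mathbf e_N$ is their canonical basis.

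### A. Local optimization (step 1)

Node $l$ splits its dataset $X^{(l)}$ into $K$ clusters, with sizes $n_k^{(l)}$ and sums $s_k^{(l)}$. Local clusters may be empty. We assume $n_k=\sum_l n_k^{(l)}>0$, so that the consensus codebook $\mathcal M^\star$ is defined. Its codewords are
$$\mu_k^\star=\frac1{n_k}\sum_l s_k^{(l)}.$$
We write $a_{lk}=n_k^{(l)}/n_k$, so that $\sum_l a_{lk}=1$.

### B. Gossip aggregation (step 2)

At each time $t=1,2,\dots$, an ordered pair $(i,j)$ of distinct nodes is drawn uniformly, independently of the past. Node $i$ gives half of each of its sums and weights to $j$. This is the model analyzed in [1, Eq. 7], with diffusion matrices
$$A(t)=I+\tfrac12\,\mathbf e_i^{\mathsf T}(\mathbf e_j-\mathbf e_i),\qquad P(t)=A(1)\cdots A(t).$$
After $t$ messages, the codebook $\mathcal M^{(i)}(t)$ of node $i$ consists of the estimates
$$\hat\mu_k^{(i)}(t)=\frac{\sum_l P_{li}(t)\,s_k^{(l)}}{\sum_l P_{li}(t)\,n_k^{(l)}}.\tag{1}$$
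Let $\Delta_{ik}(t)=\|\hat\mu_k^{(i)}(t)-\mu_k^\star\|$. If the denominator in (1) vanishes, we charge the largest possible error, $\Delta_{ik}(t)=2$. The squared codebook error $\|\mathcal M^{(i)}(t)-\mathcal M^\star\|_F^2$ is $\sum_k\Delta_{ik}(t)^2$.

## IV. CONVERGENCE ANALYSIS

Following [1], the iteration is equivalent to a centralized one when the *zero-mismatch constraint* holds:
$$\forall i,\ \forall x\in X^{(i)},\qquad \arg\min_k\|x-\hat\mu_k^{(i)}\|=\arg\min_k\|x-\mu_k^\star\|.$$
Let $d_1(x)\le d_2(x)$ be the two smallest distances from $x$ to the consensus codewords. The margin is
$$\epsilon_{zmc}=\tfrac12\min_{x\in X}\big(d_2(x)^2-d_1(x)^2\big).$$
In [1] these distances are measured to the local estimates, which makes the margin random. We treat that reading too, in Section V and Appendix A.E.

Fix $0<\delta<1$ and $\epsilon>0$, and put
$$\rho=1-\frac{N+1}{2N(N-1)}=\frac{2N^2-3N-1}{2N^2-2N}.$$
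Let $T_\delta$ be the least number of messages after which a rumor started at a given node has reached all nodes with probability at least $\delta$. The threshold of [1] is
$$T(\epsilon)=\frac{3\ln N+2T_{\sqrt\delta}\ln2+\ln D-\ln(1-\sqrt\delta)-\ln\epsilon}{\ln(1/\rho)}.$$
Our proof produces the closed-form threshold
$$T^\star(\epsilon)=\frac1{\ln(1/\rho)}\,\ln\frac{3N^3(N-1)^2}{\epsilon\,(1-\delta)^3}.$$

We need two facts about a single message. Let $S=\{\pi\in\mathbb R_+^N:\sum_i\pi_i=1\}$.

**Lemma IV.1** *Let $A$ be a random diffusion matrix.*

*(i) If $z\in\mathbb R^N$ has zero sum, then so has $zA$, and $\mathbb E\|zA\|^2=\rho\|z\|^2$.*

*(ii) If $\pi$ is uniform on $S$ and independent of $A$, then $\pi A$ is uniform on $S$.*

Draw $\pi(0)$ uniformly on $S$, independently of the messages, and let $\pi(t)=\pi(0)P(t)$. This vector exists only in the analysis. It is uniform on $S$ for every $t$, so its entries are almost surely positive. We compare each row of $P(t)$ with it by setting
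$$r_{li}(t)=\frac{P_{li}(t)}{\pi_i(t)}-1.$$
The next bound is deterministic, and the denominator of (1) does not appear in it.

**Lemma IV.2** *For all $i,k,t$, we have $\Delta_{ik}(t)^2\le4\sum_l a_{lk}\,r_{li}(t)^2$.*

The two parts of Lemma IV.1 control such sums.

**Lemma IV.3** *Let $c_1,\dots,c_N\ge0$ be constants with $\sum_l c_l\le\max(4,N)$, and let $\Phi(t)=\max_i\sum_l c_l\,r_{li}(t)^2$. With probability at least $\delta$, we have $\Phi(t)<\epsilon$ for all $t\ge T^\star(\epsilon)$.*

Two choices of the $c_l$ give the error bounds.

**Theorem IV.4** *In the model of Section III, let $\epsilon>0$ and $0<\delta<1$. Then $T^\star(\epsilon)\le T(\epsilon)$, and each of the following events has probability at least $\delta$:*

*(a) $\|\mathcal M^{(i)}(t)-\mathcal M^\star\|_F^2<K\epsilon$ for all $i$ and all $t\ge T^\star(\epsilon)$;*

*(b) $\Delta_{ik}(t)<2\sqrt\epsilon$ for all $i,k$ and all $t\ge T^\star(\epsilon)$.*

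Part (a) contains the inequality that ends the proof of [1, Theorem IV.5], with no loss in any parameter. Zero mismatch is deduced there by taking $\epsilon=\epsilon_{zmc}$. That step applies the triangle inequality to squared norms, and Section V shows that its conclusion is false. Part (b) gives the corrected form of [1, Theorems IV.5 and IV.6].

**Theorem IV.5** *In the model of Section III, assume $\epsilon_{zmc}>0$ and let $\epsilon=(\epsilon_{zmc}/8)^2$. With probability at least $\delta$, the zero-mismatch constraint holds at all times $t\ge T^\star(\epsilon)$. On this event, the iteration is equivalent to a centralized one as soon as $T(\epsilon)$ messages have been exchanged, and hence as soon as every node has sent $M=T(\epsilon)/N$ messages. It also suffices that every node has sent at least*
$$M^\star=2\ln\frac{192\,N^5}{\epsilon_{zmc}^2\,(1-\delta)^3}$$
*messages.*

For fixed margin and $\delta$, the bound $M^\star$ is logarithmic in $N$ and does not depend on $K$ or $D$. Logarithmic growth is announced in [1], but does not follow from its formula. Indeed $T_{\sqrt\delta}\ge N-1$ and $N\ln(1/\rho)\to\frac12$, so $T(\epsilon)/N$ grows at least linearly.

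## V. A TWO-NODE EXAMPLE

We show that $T(c\,\epsilon_{zmc}^\alpha)$ messages do not guarantee zero mismatch, for any fixed $c>0$, $0<\alpha<2$ and $0<\delta<1$. The statement printed in [1] is the case $c=\alpha=1$.

Take $N=K=2$, $D=1$, a large integer $t$ and $h=2^{-t-5}$. Let
$$X^{(1)}=\{-\tfrac14,\ h,\ 1-h\},\qquad X^{(2)}=\{-\tfrac34,\ \tfrac12\},$$
with the negative samples in cluster 1 and the positive ones in cluster 2. Then $\mu_1^\star=-\frac12$ and $\mu_2^\star=\frac12$. Both nodes always estimate $\mu_2^\star$ exactly, and their estimates of $\mu_1^\star$ lie in $[-\frac34,-\frac14]$.

Each diffusion matrix has determinant $\frac12$, so $P_{11}(t)-P_{21}(t)=\det P(t)=2^{-t}$. Hence $\hat\mu_1^{(1)}(t)=-\frac12+v$, where
$$v=\frac{P_{11}-P_{21}}{4(P_{11}+P_{21})}\in\left[4h,\tfrac14\right].$$
Since $v>2h$, node 1 assigns the sample $h$ to cluster 1, whereas $\mathcal M^\star$ assigns it to cluster 2. A mismatch at time $t$ is therefore certain.

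For this sample, $d_2^2-d_1^2$ equals $2h$ with the consensus codebook and $(v-2h)(1-v)\ge\frac32h$ with the local one. All other samples have $d_1\le\frac12$ and $d_2\ge\frac34$. Thus $\epsilon_{zmc}\ge\frac34h$ under either reading. As $\rho=\frac14$, we get $T(c\,\epsilon_{zmc}^\alpha)\le\alpha t/2+O(1)$, which is less than $t$ for large $t$.

## VI. CONCLUSION

The error bound of [1] follows from two properties of one message: it contracts zero-sum vectors in mean square, and it preserves the uniform law on the simplex. Once the margin is corrected, equivalence with a centralized iteration follows from the triangle inequality. The birth process and its lookup table are no longer needed, and for uniform gossip the number of messages per node is logarithmic in $N$ at fixed margin and confidence.

## APPENDIX A: PROOFS

### A. Proof of Lemma IV.1 (effect of one message)

(i) A message from $i$ to $j$ replaces $(z_i,z_j)$ by $(z_i/2,\ z_j+z_i/2)$. This preserves the sum and adds $z_iz_j-z_i^2/2$ to $\|z\|^2$. Since $\sum_{i\ne j}z_iz_j=-\|z\|^2$, the mean increment is
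$$-\frac{\|z\|^2}{N(N-1)}-\frac{\|z\|^2}{2N}=(\rho-1)\|z\|^2.$$

(ii) Condition on the unordered pair $\{i,j\}$ and on the other coordinates of $\pi$, which the message leaves unchanged. The share $u=\pi_i/(\pi_i+\pi_j)$ is then uniform on $[0,1]$. According to the direction of the message, it becomes $u/2$ or $(1+u)/2$, each with probability $\frac12$. It is therefore still uniform on $[0,1]$. ∎

### B. Proof of Lemma IV.2 (estimation error)

If the denominator of (1) vanishes, then $r_{li}=-1$ whenever $a_{lk}>0$, and both sides equal 4.

Otherwise, write $\hat\mu=\hat\mu_k^{(i)}$. For the nodes $l$ with $a_{lk}>0$, let $y_l=s_k^{(l)}/n_k^{(l)}$. The $y_l$ and their convex combination $\hat\mu$ lie in the unit ball. Equation (1) says that $\sum_l a_{lk}(1+r_{li})(y_l-\hat\mu)=0$. Since $\mu_k^\star=\sum_l a_{lk}y_l$, this reads
$$\hat\mu-\mu_k^\star=\sum_l a_{lk}\,r_{li}\,(y_l-\hat\mu).$$
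Hence $\Delta_{ik}\le2\sum_l a_{lk}|r_{li}|$, and the Cauchy-Schwarz inequality concludes. ∎

### C. Proof of Lemma IV.3 (probabilistic bound)

The vector $z^{l}(t)=(\mathbf e_l-\pi(0))P(t)$ has zero sum and entries $\pi_i(t)r_{li}(t)$. A coordinate of a uniform point of $S$ has density $(N-1)(1-u)^{N-2}$, with mean $1/N$ and second moment $2/(N(N+1))$. By Lemma IV.1(i),
$$\mathbb E\|z^l(t)\|^2=\Big(1-\frac2N+\frac2{N+1}\Big)\rho^t\le\rho^t.$$
Any zero-sum vector satisfies $z_i^2=\langle z,\mathbf e_i-\frac1N\mathbf 1\rangle^2\le(1-\frac1N)\|z\|^2$. With $m=\min_i\pi_i(t)$, and using $4(N-1)\le N^2$, we obtain
$$\mathbb E[m^2\Phi(t)]\le\Big(1-\frac1N\Big)\sum_l c_l\,\mathbb E\|z^l(t)\|^2\le N\rho^t.\tag{2}$$

By Lemma IV.1(ii), each $\pi_i(t)$ has density at most $N-1$. So $\mathbb P[m\le u]\le\nu u$, where $\nu=N(N-1)$. Let $F$ be the event $\Phi(t)\ge\epsilon$, and let $p=\mathbb P[F]$. Then (2) gives
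$$\frac{N\rho^t}{\epsilon}\ \ge\ \mathbb E[m^2\mathbf 1_F]=\int_0^\infty2u\,\mathbb P[F,\ m>u]\,du\ \ge\int_0^{p/\nu}2u\,(p-\nu u)\,du=\frac{p^3}{3\nu^2}.$$
At the first time $t\ge T^\star(\epsilon)$, this yields $p\le1-\delta$.

Finally, $\Phi$ never increases. A message from $i$ to $j$ changes only column $j$ of the matrix $(r_{li})$. It replaces that column by the average of columns $j$ and $i$ with weights proportional to $\pi_j$ and $\pi_i/2$, and the function $y\mapsto\sum_l c_ly_l^2$ is convex. ∎

### D. Proof of Theorem IV.4 (error after $t$ messages)

For (a), take $c_l=\frac4K\sum_k a_{lk}$. These numbers sum to 4, and Lemma IV.2 gives $\sum_k\Delta_{ik}^2\le K\Phi$. For (b), take $c_l=1$, so that Lemma IV.2 gives $\Delta_{ik}^2\le4\Phi$. In both cases Lemma IV.3 concludes. The inequality $T^\star\le T$ is checked in Appendix B. ∎

### E. Proof of Theorem IV.5 (zero mismatch)

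Distances in the unit ball are at most 2. Hence $\epsilon_{zmc}\le2$, and $d_2(x)-d_1(x)\ge\epsilon_{zmc}/2$ for every sample $x$. On event (b), for $t\ge T^\star$, every $\Delta_{ik}$ is less than $2\sqrt\epsilon=\epsilon_{zmc}/4<2$. All estimates are therefore defined. Replacing $\mu_k^\star$ by $\hat\mu_k^{(i)}$ changes each distance by less than $\epsilon_{zmc}/4$, so the nearest codeword keeps its index.

This argument is symmetric in the two codebooks. If the margin is measured on the local estimates, fix any $\epsilon>0$. Event (b) then gives zero mismatch at every $t\ge T^\star(\epsilon)$ at which that margin is at least $8\sqrt\epsilon$.

If every node has sent $M$ messages, then $t\ge NM=T\ge T^\star$. Since $\ln(1/\rho)\ge1-\rho\ge\frac1{2N}$, we also have $NM^\star\ge T^\star$. Event (b) covers all times $t\ge T^\star$ simultaneously, so it applies at these random times. ∎

## APPENDIX B: COMPARISON WITH $T_\delta$

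Rumor spreading enters only here, because $T_\delta$ occurs in the formula of [1]. Put $L=T_{\sqrt\delta}$ and $\beta=1-\sqrt\delta$, so that $1-\delta=\beta(2-\beta)$. As $D\ge1$, the inequality $T^\star\le T$ follows from
$$4^Lf(\beta)\ge3(N-1)^2,\qquad\text{where } f(\beta)=\beta^2(2-\beta)^3.$$

A message informs at most one new node. So $L\ge N-1$, and $b=2^{N-2-L}$ is at most $\frac12$. If the source sends none of the first $L-N+2$ messages, some node is still uninformed at time $L$. Hence $\beta\ge(1-1/N)^{L-N+2}\ge b$.

If $\beta\le\frac12$, then $f(\beta)\ge\frac{27}8b^2$. If $\beta\ge\frac12$, concavity of $\ln f$ gives $f(\beta)\ge\min(f(\frac12),f(1))=\frac{27}{32}\ge\frac{27}8b^2$. In both cases,
$$4^Lf(\beta)\ge\tfrac{27}8\,4^{N-2}\ge3(N-1)^2.\qquad∎$$
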